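# The Price of Decentralized Learning under Prioritized Arm Capacity Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies multiple-play stochastic bandits with prioritized capacity sharing when there is no central decision maker. There are $M$ arms and $K$ plays, and the plays form $L$ priority classes. Each class has its own learner, who knows only its own weights and movement costs, sees only its own feedback, and cannot send messages. Rewards, weights and finite costs lie in $[0,1]$, and a play may idle.

We show that such learners cannot guarantee the centralized optimum, and we determine how much of it they can guarantee in expectation. With unrestricted costs, the best fraction is exactly $1/L$. If costs consume at most a known share $x<1$ of the reward of an optimal allocation, the best fraction converges as $L$ grows to an explicit curve $r(x)$, with $r(0)=1-1/e$. We also find the exact curve for two classes, which starts at $3/4$. For every $L$ and fixed $x$, a polynomial time protocol attains $r(x)$ up to an additive loss of $\widetilde O(MK^3\sqrt T)$, without gap assumptions.

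## 1 Introduction

Multiple-play bandits model the repeated assignment of tasks to resources of unknown quality. Xie et al. (2025) introduced MSB-PRS, multiple-play stochastic bandits with prioritized resource sharing. In this model an arm has a random capacity and serves plays of larger weight first. It is motivated by LLM serving and edge computing with differentiated service. Xie et al. asked how priority interacts with learning, and gave sublinear regret bounds for one decision maker who controls all plays.

In these applications, plays often belong to different tenants or devices, and each chooses its own server. The multi-player bandit literature suggests that this should matter little. Players who disturb each other can use the disturbance to exchange bits, and then imitate a central algorithm.

Priority breaks this argument. A play is affected by the plays above it and never by those below it. A premium user may occupy the only server that another user can reach, and nothing that it observes will reveal this. However long the horizon, the plays act as if they arrived one at a time in priority order and decided irrevocably. This paper shows that decentralized learning under priority is therefore governed by online matching, and computes the resulting loss.

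### 1.1 Contributions

**Fundamental learning limits.** Two decentralized plays already suffer linear regret, even with public weights and costs (Theorem 2). With private costs, we bound the attainable fraction of the optimal utility for every number of classes and every cost share (Theorem 3). This bound holds even if the arms are known and each class can send unlimited messages to the classes below it.

**Efficient learning algorithms.** We give a protocol in which each play sees only its own reward, or that it was not served (Theorem 8). Three ideas make it work.

1. Each play owns one virtual slot on each of its arms, and can measure the value of that slot itself.
2. Service failures carry messages downward. This channel is weak only on arms where coordination has little value.
3. Randomized offers make estimation errors matter only to second order. Exploring and then committing thus loses $\widetilde O(\sqrt T)$, instead of the usual $T^{2/3}$.

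**The exact price.** The limits are attained for unrestricted costs with any $L$, for two classes with any cost share, and as $L\to\infty$ with any cost share (Theorem 9). For $3\le L<\infty$ and cost share $x<1$, a gap of at most $1/(eL(1-x))$ remains. The whole loss is caused by the fixed service order: it vanishes if the order is changed in $o(T)$ announced rounds (Theorem 10).

## 2 Related Work

Bistritz and Leshem (2018), Boursier and Perchet (2019) and Shi et al. (2021) showed that decentralized players can learn an optimal assignment when a collision hurts everyone involved. Wang, Xie and Lui (2022) obtained such a result for shareable arms. Signaling through deliberate collisions comes from this line of work.

Sankararaman, Basu and Sankararaman (2021) studied decentralized bandits in which all arms rank the players in the same order. They also signal through blocking. Their benchmark is the stable matching, in which each player takes its best remaining arm. Our benchmark is total utility, which may require a high priority play to give way. Xu et al. (2026) studied regret frontiers for centralized serial dictatorship. Arroues-Paykin, Boursier and Perchet (2026) bounded the price of anarchy for asynchronous players. Our limits apply to fully cooperative players.

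Our closest tools come from online matching.

- Random prices originate in Ranking (Karp, Vazirani and Vazirani 1990) and its vertex weighted version (Aggarwal et al. 2011). Ma and Simchi-Levi (2020) extended them to items with several prices. Lemma 5 adapts the analysis of Devanur, Jain and Kleinberg (2013), in the form given by Eden et al. (2021), to priority weights and costs.
- Feng and Niazadeh (2021) proved the tight ratio $1-(1-1/L)^L$ for fractional matching in $L$ batches. One of our hard instances follows theirs. The other is a ladder of increasing values, as in Ball and Queyranne (2009).
- Feng, Niazadeh and Saberi (2021) attained $3/4$ for two stages with a convex program. Our two-class rule extends this approach to costs.

These algorithms see the values of the resources and all earlier decisions. Our learners are given neither. To our knowledge, the best guarantee for decentralized learning under priority had not been determined.

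## 3 Decentralized MSB-PRS Model

### 3.1 Model Setting

**Arm model.** There are $M$ arms and $T$ rounds. In each round, arm $m$ draws an integer capacity $D_m\ge1$. Each unit of capacity draws a reward in $[0,1]$ with mean $\mu_m$. All draws are independent, and their laws are fixed and unknown. Write $P_{m,j}=\mathbb P[D_m\ge j]$.

**Play and priority model.** Play $k\in[K]$ has a weight $\alpha_k$, where $1\ge\alpha_1\ge\dots\ge\alpha_K>0$. It has movement costs $c_{k,m}\in[0,1]\cup\{\infty\}$, and has *access* to arm $m$ if $c_{k,m}<\infty$. In each round it either pulls an accessible arm and pays the cost, or idles for free.

An arm serves its plays in index order. The play of rank $j$ on arm $m$ receives its weight times the reward of unit $j$ if $j\le D_m$, and receives *null* otherwise. This is the sharing rule of Xie et al. (2025). We add the idle action and assume bounded rewards and costs.

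**Learners and feedback.** The plays are divided into $L$ nonempty classes of consecutive indices, with one learner per class. The case $L=1$ is centralized, and $L=K$ is fully decentralized.

The learners share a clock, know $M,K,T$ and the classes, and agree on a *protocol* before the instance is chosen. A learner knows the weights and costs of its own plays and observes their rewards or nulls. It receives no other information.

### 3.2 Problem Formulation

For an action profile $\boldsymbol a$, let $\ell_k$ be the rank of play $k$ on its arm $a_k$. With sums over the plays that do not idle, define
$$
\bar R(\boldsymbol a)=\sum_k\alpha_k\mu_{a_k}P_{a_k,\ell_k},\qquad C(\boldsymbol a)=\sum_kc_{k,a_k},\qquad U(\boldsymbol a)=\bar R(\boldsymbol a)-C(\boldsymbol a).
$$
Let $U^*=\max_{\boldsymbol a}U(\boldsymbol a)$. The expected utility of a protocol is $V_T=\mathbb E\sum_{t\le T}U(\boldsymbol a^{(t)})$, and its regret is $TU^*-V_T$.

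An instance has *cost share at most* $x$ if some optimal profile satisfies $C\le x\bar R$. Every instance has cost share at most $1$. Instances with all costs in $\{0,\infty\}$ have cost share $0$.

A fraction $r$ is *attainable* for $(L,x)$ if, for every $M$, $K$ and division into $L$ classes, some protocol satisfies
$$
\liminf_{T\to\infty}V_T/T\ge rU^*
$$
on all instances with cost share at most $x$. The protocol may depend on $x$. Let $r_L(x)$ be the supremum of the attainable fractions.

**Remark.** Letting each play take its best remaining arm gives no positive guarantee, even at $x=0$. Take one arm with capacity $1$ and reward $1$, and two plays of weight $1$ with costs $1-\varepsilon$ and $0$. The first play takes the arm and earns $\varepsilon$, whereas $U^*=1$.

## 4 Fundamental Learning Limits

The limits hold for stronger learners than those defined above. They may share a random seed, know all weights, observe the capacities of the arms they pull, and read the costs and histories of all higher classes. In Theorem 3 they may also know the laws of the arms.

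**Lemma 1.** *Fix a protocol. Suppose two instances have the same weights, the same costs for classes $1,\dots,l$, and the same laws on the arms those classes can access. Then the two runs can be coupled so that these classes take the same actions in every round.*

**Theorem 2.** *Let $K=L=M=2$. Even if all weights and costs are public, every protocol has regret at least $T/4$ on some instance.*

To quantify the loss with private costs, define
$$
\rho_L(\gamma)=\gamma\Big(1-\Big(1-\frac1{\gamma L}\Big)^L\Big),\qquad \psi_L(x)=\max_{1/L\le\gamma\le1}\{\rho_L(\gamma)-\gamma x\}.
$$

**Theorem 3.** *For $L\ge2$ and $0\le x<1$, we have $r_L(x)\le\psi_L(x)/(1-x)$. Moreover, $r_L(1)\le1/L$.*

The proof uses two random gadgets. In the first, a class cannot tell which arms the lower classes need. In the second, it cannot tell whether a lower class could use an arm more cheaply.

As $L$ grows, $\rho_L(\gamma)$ tends to $\rho(\gamma)=\gamma(1-e^{-1/\gamma})$. The limiting curve is
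$$
r(x)=\max_{0<\gamma\le1}\frac{\rho(\gamma)-\gamma x}{1-x}=
\begin{cases}
\dfrac{1-1/e-x}{1-x},& 0\le x\le1-2/e,\\[2mm]
\dfrac1{1+\xi},& 1-2/e<x<1,
\end{cases}
$$
where $\xi>1$ solves $(1+\xi)e^{-\xi}=1-x$. Indeed, $\rho$ is concave with $\rho'(\gamma)=1-(1+1/\gamma)e^{-1/\gamma}$. So the maximizer $\gamma(x)$ is $1$ in the first case and $1/\xi$ in the second.

## 5 Efficient Learning Algorithms

### 5.1 Efficient Computation Oracle

**Slot graph.** Xie et al. (2025) match plays to pairs of an arm and a rank. Our plays do not know their ranks, so we name each slot after a play instead.

Whenever play $i$ has access to arm $m$, it *owns* a slot $s=(m,i)$. The depth, value and blocking probability of this slot are
$$
d_s=|\{k\le i:c_{k,m}<\infty\}|,\qquad g_s=\mu_mP_{m,d_s},\qquad p_s=1-P_{m,d_s}.
$$
If all plays with access to $m$ pull it, the owner has mean unweighted reward $g_s$ and receives null with probability $p_s$.

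Let $H$ be a set of slots. We say that play $k$ *listens* on arm $m$ if $(m,k)\in H$. In the bipartite graph $G_H$, play $k$ is adjacent to its own slots. If it listens on $m$, it is also adjacent to every slot $(m,i)$ with $i<k$.

For a slot $s$ on arm $m$, write $c_{k,s}=c_{k,m}$. Given slot values $h$, a matching $\mathcal M$ has weight
$$
W_h(\mathcal M)=\sum_{(k,s)\in\mathcal M}(\alpha_kh_s-c_{k,s}).
$$
A matching *induces* the profile in which matched plays pull the arms of their slots and the other plays idle.

**Lemma 4.** *(a) If $\mathcal M$ induces $\boldsymbol a$, then $U(\boldsymbol a)\ge W_g(\mathcal M)$.*

*(b) If $p_s\le\varepsilon$ for all $s\notin H$, then every profile $\boldsymbol a$ is induced by a matching $\mathcal N$ of $G_H$ with $\sum_{(k,s)\in\mathcal N}\alpha_kg_s\ge\bar R(\boldsymbol a)-K\varepsilon$.*

**Random offers.** Each slot advertises a random fraction of its value. This makes a high priority play sometimes give way to plays that it cannot see.

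**Algorithm 1:** `RandOffer`$(H,h,\gamma)$, with $h_s\in[0,1]$ and $\gamma\in(0,1]$

1. For each slot, draw $y_s$ uniformly from $[0,1]$, independently. Set $\tilde z_s=h_s(1-e^{-y_s/\gamma})$.
2. Round $\tilde z_s$ down to a multiple of $1/T$. Call the result the *offer* $z_s$.
3. For $k=1,\dots,K$, play $k$ takes the free adjacent slot that maximizes $\alpha_kz_s-c_{k,s}$, provided the maximum is positive. Ties follow a fixed order of the slots.

**Lemma 5.** *For every matching $\mathcal N$ of $G_H$, the output $\mathcal M$ satisfies*
$$
\mathbb E\,W_h(\mathcal M)\ge\sum_{(k,s)\in\mathcal N}\big(\rho(\gamma)\alpha_kh_s-\gamma c_{k,s}\big)-K/T.
$$

Slots whose values are overestimated are taken more often. The next lemma shows that, with $n$ samples, the resulting bias is of order $1/n$ rather than $1/\sqrt n$. Let $\kappa=\gamma(e^{1/\gamma}-1)\ge1$.

**Lemma 6.** *Fix $H$. Suppose the $h_s\in[0,1]$ are independent, with means $g_s$ and variances at most $g_s/n$. Then $\mathbb E[W_h(\mathcal M)-W_g(\mathcal M)]\le2\kappa MK/n$.*

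### 5.2 Efficient Learning Algorithm

Each play runs the protocol separately, so it applies to every $L$. Set
$$
n=\lceil\sqrt T\rceil,\quad B=\lceil\log_2(T(K+1))\rceil,\quad \Lambda=\ln(4MK^2BT),\quad \tau=300K\Lambda.
$$

**Sending a bit.** A speaker affects a listener only when the load on the arm meets its unknown capacity. The other plays therefore vary the load.

A *sweep* on arm $m$ with speaker $i$ lasts $K$ rounds. In its round $j$, every play $k\ge j$ with $k\ne i$ and access to $m$ pulls $m$. One bit takes $2n$ sweeps. The speaker pulls $m$ throughout the first $n$ sweeps if the bit is $1$, and idles at all other times. A listener computes $Y$, its number of nulls in the first $n$ sweeps minus its number in the last $n$.

**Algorithm 2:** `Dec-PRS`$(\gamma)$

Plays idle unless instructed otherwise, and the protocol stops at round $T$.

1. **Value.** For each pair $(m,k)$, all plays with access to $m$ pull it for $n$ rounds. If $k$ has access, it sets $h_{(m,k)}$ to its average unweighted reward in these rounds, counting null as $0$.
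2. **Test.** For each $m$, all plays with access pull it for $n$ more rounds. Play $k$ counts its nulls $N_{(m,k)}$, and listens on $m$ if $N_{(m,k)}\ge2\tau$. This defines $H$.
3. **Choose and announce.** For $i=1,\dots,K$:
   - Play $i$ draws the offers of its own slots. It chooses a slot as in Algorithm 1, using the messages it has decoded.
   - On each arm $m$ in turn, it sends $B$ bits. They encode $Tz_{(m,i)}$ and the owner of the slot that it took on $m$, or $0$ if it took none. The pair $(0,0)$ is encoded by zeros. A speaker without access idles, and so sends zeros.
   - A play $k>i$ that listens on $m$ decodes a bit as $1$ exactly when $Y>N_{(m,k)}/4$.
4. **Commit.** Each play pulls the arm of its slot, or idles, in all remaining rounds.

A slot with offer $0$ is never taken, so a listener does not need to know who has access. The protocol uses no shared randomness, and choosing a slot takes $O(MK)$ operations.

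**Lemma 7.** *Whatever the messages are, the following hold with probability at least $1-1/T$:*

*(a) $p_s\le4\tau/n$ for all $s\notin H$;*

*(b) every listener decodes every bit correctly.*

**Theorem 8.** *For every $\gamma\in(0,1]$, every instance and every profile $\boldsymbol a$, Algorithm 2 satisfies*
$$
V_T\ge T\big(\rho(\gamma)\bar R(\boldsymbol a)-\gamma C(\boldsymbol a)\big)-O\Big(MK\big(K^2\ln(2MKT)+\kappa\big)\sqrt T\Big),
$$
*with an absolute implied constant. If the cost share is at most $x<1$ and $\gamma=\gamma(x)$, then the first term can be replaced by $r(x)TU^*$, and $\kappa\le2/(1-x)$.*

**The price of decentralization.** We can now state the main result.

**Theorem 9.** *Let $L\ge2$ and $0\le x<1$.*

*(a) $r(x)\le r_L(x)\le r(x)+\dfrac1{eL(1-x)}$. In particular, $r_L(x)\to r(x)$ as $L\to\infty$.*

*(b) $r_2(x)=\dfrac{3/4-x}{1-x}$ for $x\le\dfrac14$, and $r_2(x)=\dfrac1{1+\sqrt x}$ for $x\ge\dfrac14$.*

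*(c) $r_L(1)=1/L$.*

| Cost share $x$ | 0 | 0.25 | 0.5 | 0.9 | 1 |
|---|---|---|---|---|---|
| Two classes | 0.75 | 0.67 | 0.59 | 0.51 | 0.50 |
| $L\to\infty$ | 0.63 | 0.51 | 0.37 | 0.20 | 0 |

Finally, a platform can remove the loss without relaying any messages.

**Theorem 10.** *Suppose the protocol may prescribe other service orders in $o(T)$ rounds fixed in advance. Then some fully decentralized protocol has $V_T/T\to U^*$ on every instance.*

**Discussion on tightness.** The exact value of $r_L(x)$ for $3\le L<\infty$ and $x<1$ remains open. So does the best fraction with public costs, for which Theorem 2 only shows that it is below $1$. We do not claim that the additive term in Theorem 8 is optimal.

## 6 Conclusion

A fixed priority order lets information travel in one direction only. Decentralized learners then lose a fraction of the optimal utility that no amount of data recovers. We determined the best guarantee for unrestricted costs, for two classes, and in the limit of many classes. Random offers attain the limiting guarantee after $\widetilde O(\sqrt T)$ rounds of measurement and signaling.

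## Appendix

### Proof of Lemma 1

Use the same random seeds, and the same capacities and unit rewards on the arms that classes $1,\dots,l$ can access. Suppose these classes have the same histories before round $t$. Then they take the same actions in round $t$. The rank of a play depends only on its own action and on those of plays with smaller index, so they also receive the same feedback. Induction on $t$ gives the claim. ∎

### Proof of Theorem 2

Both weights and both capacities equal $1$. Arm 1 has reward $1$, with $c_{1,1}=1/2$ and $c_{2,1}=0$. Arm 2 has constant reward $\mu_2\in\{0,1\}$, with $c_{1,2}=\infty$ and $c_{2,2}=0$.

If $\mu_2=0$, then $U^*=1$, and each round in which play 1 pulls loses at least $1/2$. If $\mu_2=1$, then $U^*=3/2$, and each round in which it idles loses at least $1/2$. By Lemma 1, play 1 behaves identically in the two instances. The two regrets therefore sum to at least $T/2$. ∎

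### Proof of Theorem 3

All weights, rewards and capacities equal $1$. An instance is a union of independent gadgets, and a play has access only to arms of its own gadget. To bound the utility of one gadget, fix a round, the seeds and all other gadgets. By Lemma 1, the actions of classes $1,\dots,l$ are then functions of their own costs in this gadget.

**Nested gadget.** Let $q=1-1/L$, and let $S_1$ be a set of $L^{L-1}$ arms. Given $S_l$, draw $S_{l+1}$ uniformly among its subsets of size $q|S_l|$. Class $l<L$ has $|S_l|/L$ plays, and class $L$ has $|S_L|$ plays. Class $l$ has access exactly to $S_l$, at cost $0$. Sending class $l<L$ to $S_l\setminus S_{l+1}$ and class $L$ to $S_L$ occupies every arm, which is optimal.

Let $f_l|S_l|$ be the expected number of arms whose served play is in class $l$. Then $f_l\le1/L$ for $l<L$. These arms are determined by $S_1,\dots,S_l$, and given those sets, $S_L$ is a uniform subset of $S_l$. So in expectation $f_l|S_L|$ of them lie in $S_L$, which gives $\sum_lf_l\le1$. Since $q^{l-1}$ decreases in $l$, the expected utility is
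$$
|S_1|\sum_{l}f_lq^{l-1}\le\frac{|S_1|}L\sum_{l=1}^Lq^{l-1}=\rho_L(1)|S_1|.
$$
This already proves the theorem for $x=0$.

**Ladder gadget.** Let $\gamma\in(1/L,1]$ and $q=1-1/(\gamma L)$. There is one arm and one play per class. Draw $J\in[L]$ with $\mathbb P[J\ge l]=q^{l-1}$. Play $l$ has cost $1-q^{L-l}$ if $l\le J$, and has no access otherwise.

The optimum uses play $J$ alone. Its reward is $1$, and its expected cost is
$$
x_\gamma=1-q^{L-1}\big(1+(L-1)(1-q)\big).
$$

Let $l$ be the first play that pulls the arm when $J=L$. If there is none, nobody pulls for any $J$. Otherwise the utility is at most $q^{L-l}$ when $J\ge l$, and is $0$ when $J<l$. The expected utility is thus at most
$$
q^{L-1}=\gamma L(1-q)q^{L-1}=\rho_L(\gamma)-\gamma x_\gamma.
$$
Its ratio to the expected optimum is at most $1/(1+(L-1)(1-q))$. Letting $q\to0$ gives $r_L(1)\le1/L$.

**Fixing the cost share.** Let $0<x'<x<1$. The function $\gamma\mapsto x_\gamma$ is continuous and tends to $1$ as $\gamma\downarrow1/L$.

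- If $x'\ge x_1$, use only ladders, with $\gamma$ chosen so that $x_\gamma=x'$.
- If $x'<x_1$, use ladders with $\gamma=1$ together with nested gadgets. Let the fraction of arms that belong to ladders tend to $x'/x_1$.

In both cases $K\le LM$, and the optimum has reward $M$ and a random cost $C^*$. The expected utility in each round is at most $\rho_L(\gamma)M-\gamma\mathbb EC^*$.

As the number of gadgets grows, $C^*/M\to x'$ in probability and in mean. So the event $E=\{C^*\le xM\}$ has probability tending to $1$. On $E$, the cost share is at most $x$ and $U^*\ge(1-x)M$. Outside $E$, the utility is at least $-LM$.

The random instance has finite support. Hence an attainable $r\ge0$ satisfies
$$
r(1-x)M\,\mathbb P[E]-LM\,\mathbb P[E^c]\le\rho_L(\gamma)M-\gamma\mathbb EC^*.
$$
Divide by $M$ and pass to the limit to get $r(1-x)\le\psi_L(x')$. Since $\psi_L$ is continuous, letting $x'\uparrow x$ finishes the proof. ∎

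### Proof of Lemma 4

(a) The plays matched on arm $m$ hold slots of distinct depths. So the $j$-th largest of their slot values is at most $\mu_mP_{m,j}$. The arm pairs this quantity with the $j$-th largest of their weights. By the rearrangement inequality, its expected reward is at least $\sum\alpha_kg_s$ over these plays. The costs are the same on both sides.

(b) Process the plays $k_1<k_2<\cdots$ that $\boldsymbol a$ sends to arm $m$, in this order.

If $k_j$ listens on $m$, give it the unused slot of least depth. This depth is at most $j\le d_{(m,k_j)}$. So the slot is adjacent to $k_j$ and has value at least $\mu_mP_{m,j}$.

Otherwise give $k_j$ its own slot. It is unused, because earlier plays are not adjacent to it. Its value is at least $\mu_m(1-\varepsilon)\ge\mu_mP_{m,j}-\varepsilon$. Summing over plays and arms gives the claim. ∎

### Proof of Lemma 5

If play $k$ takes slot $s$, put $u_k=\alpha_kz_s-c_{k,s}$ and $v_s=\alpha_k(h_s-z_s)$. Set these quantities to $0$ for unmatched plays and slots. All of them are nonnegative, and $W_h(\mathcal M)=\sum_ku_k+\sum_sv_s$. It therefore suffices to prove, for every edge $(k,s)$,
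$$
\mathbb E[u_k+v_s]\ge\rho(\gamma)\alpha_kh_s-\gamma c_{k,s}-1/T.\tag{1}
$$
This is trivial if $h_s=0$. Otherwise fix all other offers, and let $u^\circ\ge0$ be the value of $u_k$ in the run with $s$ deleted.

First, $u_k\ge u^\circ$. We show by induction that the free set of the run without $s$ is always contained in that of the true run. If a play's true choice is free in both runs, it makes the same choice in both. If not, removing its true choice does not affect the inclusion. If it takes nothing in the true run, it takes nothing in either.

Second, suppose $\alpha_kz_s-c_{k,s}>u^\circ$. If $s$ is still free at the turn of $k$, the two runs have agreed so far, and $k$ takes $s$. So $s$ is taken by a play of index at most $k$, whose weight is at least $\alpha_k$. With $t=(u^\circ+c_{k,s})/\alpha_k+1/T$, this gives
$$
v_s\ge\alpha_k(h_s-\tilde z_s)\mathbf 1\{\tilde z_s>t\}.
$$

Let $\lambda=1-e^{-1/\gamma}$. The variable $\tilde z_s$ has density $\gamma/(h_s-z)$ on $[0,\lambda h_s]$. Conditionally on the other offers,
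$$
\mathbb Ev_s\ge\alpha_k\gamma(\lambda h_s-t)\ge\rho(\gamma)\alpha_kh_s-\gamma u^\circ-\gamma c_{k,s}-1/T.
$$
Adding $u_k\ge u^\circ\ge\gamma u^\circ$ proves (1). ∎

### Proof of Lemma 6

Let $b_s$ be the weight of the play that takes $s$, or $0$ if there is none. Then $W_h(\mathcal M)-W_g(\mathcal M)=\sum_s(h_s-g_s)b_s$. Fix a slot $s$ and all other offers, and drop the subscript. If $g=0$, then $h=0$ almost surely, so assume $g>0$.

The slot goes to the first adjacent play that prefers it to its outcome in the run without $s$. Raising the offer can only make this play earlier. Thus $b$ is a nondecreasing step function of $\tilde z$ with values in $[0,1]$, and it vanishes at $0$. It is therefore a combination of indicators $\mathbf 1\{\tilde z\ge t\}$ with $t>0$, whose coefficients are nonnegative and sum to at most $1$.

Fix such a $t$, and let $F(h)=\mathbb P[\tilde z\ge t\mid h]$. We have $F(h)=1+\gamma\ln(1-t/h)$ if $t\le\lambda h$, and $F(h)=0$ otherwise. As a function of $\ln h$, it is Lipschitz with constant $\gamma\lambda/(1-\lambda)=\kappa$. Consequently,
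$$
|F(h)-F(g)|\le2\kappa|h-g|/g.
$$
For $|h-g|\le g/2$, this follows from $|\ln(h/g)|\le2|h-g|/g$. In the other case the right side is at least $1$. Since $\mathbb Eh=g$,
$$
\mathbb E[(h-g)F(h)]=\mathbb E[(h-g)(F(h)-F(g))]\le2\kappa\operatorname{Var}(h)/g\le2\kappa/n.
$$
There are at most $MK$ slots, which gives the claim. ∎

### Proof of Lemma 7

Fix a slot $s=(m,k)$ and write $p=p_s$, $d=d_s$. The count $N_s$ is binomial with mean $np$. By the Chernoff bounds, the following hold except with probability $2e^{-\tau/8}\le2e^{-\Lambda}$:

- if $np<\tau$, then $N_s<2\tau$;
- if $np\ge\tau$, then $np/2\le N_s\le2np$.

On this event, $s\notin H$ implies $np<4\tau$. Also, $s\in H$ implies that $np\ge\tau$ and that the decoding threshold lies in $[np/8,np/2]$.

Assume $np\ge\tau$. Consider one bit sent by a speaker $i<k$, and condition on the past. If the bit is $0$, then $\mathbb EY=0$.

If the bit is $1$, the speaker has access to $m$. Let $e_j$ be the number of plays other than $i$ that are ahead of $k$ in round $j\le k$ of a sweep. As $j$ decreases from $k$ to $1$, the number $e_j$ increases from $0$ to $d-2$ in steps of at most one. The speaker raises the null probability in round $j$ by $\mathbb P[D_m=e_j+1]$. Hence
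$$
\mathbb EY=n\sum_{j\le k}\mathbb P[D_m=e_j+1]\ge n\,\mathbb P[1\le D_m\le d-1]=np.
$$

In both cases $Y$ is a signed sum of at most $2Kn$ independent indicators, each with mean at most $p$. Bernstein's inequality gives
$$
\mathbb P\big[|Y-\mathbb EY|\ge np/8\big]\le2\exp\Big(-\frac{(np/8)^2}{4Knp+np/12}\Big)\le2e^{-np/(300K)}\le2e^{-\Lambda}.
$$
A smaller deviation gives correct decoding. A union bound over slots, speakers and bits bounds the total failure probability by $2MK(1+KB)e^{-\Lambda}\le1/T$. ∎

### Proof of Theorem 8

Write $\beta=\rho(\gamma)\bar R(\boldsymbol a)-\gamma C(\boldsymbol a)\le K$. Let $\mathcal M$ be the output of Algorithm 1 on the protocol's $H$, $h$ and $y$, run without communication errors.

The estimates $h_s$ come from disjoint rounds, so they are independent of each other and of $H$. Each is an average of $n$ independent variables in $[0,1]$ with mean $g_s$. Its variance is therefore at most $g_s/n$.

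Condition on a set $H$ that satisfies Lemma 7(a). Take $\mathcal N$ from Lemma 4(b), noting that it does not depend on $h$. Lemmas 5 and 6 give
$$
\mathbb E[W_g(\mathcal M)\mid H]\ge\beta-\frac{4K\tau+2\kappa MK}n-\frac KT.
$$

When decoding is correct, a listener on $m$ knows the offers and the status of all earlier slots on $m$. This is because any play that takes such a slot announces it on $m$. The protocol then commits to the profile induced by $\mathcal M$. By Lemma 4(a), that profile has utility at least $W_g(\mathcal M)$.

All utilities and matching weights lie in $[-K,K]$. So the failure events of Lemma 7 cost at most $4K/T$ per round in expectation. Steps 1–3 last at most $4MK^2Bn$ rounds, and each of these falls short of $\beta$ by at most $2K$. Thus
$$
T\beta-V_T\le8MK^3Bn+\frac{(4K\tau+2\kappa MK)T}n+5K.
$$
This also covers the case where the horizon ends before Step 4, and it proves the first claim.

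For the second claim, take an optimal profile with $C\le x\bar R$. Since $\rho(\gamma)\le\gamma$, the ratio $(\rho(\gamma)-\gamma x')/(1-x')$ is nonincreasing in $x'$. So $\beta\ge r(x)U^*$ when $\gamma=\gamma(x)$. Finally, $\kappa=e-1$ if $\gamma(x)=1$. Otherwise $\kappa\le e^\xi/\xi=(1+\xi)/(\xi(1-x))\le2/(1-x)$. ∎

### Proof of Theorem 9

**Part (a).** Theorem 8 gives the left inequality. For the right one, use the elementary bound $e^{-t}-(1-t/L)^L\le t^2e^{-t}/L$ for $0\le t\le L$. With $t=1/\gamma$, it gives
$$
\rho_L(\gamma)-\rho(\gamma)\le te^{-t}/L\le1/(eL).
$$
Now apply Theorem 3.

**Best responses.** Parts (b) and (c) use the following observation. If all other classes keep their actions fixed, a class can maximize its own utility up to $o(1)$ per round. It sends all of its plays with access to each arm for $n$ rounds, which estimates the mean reward at every rank it can occupy. It then commits to an empirically best profile.

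**Part (c).** Split the horizon into $L$ nearly equal blocks. In block $l$, class $l$ learns a best response while all other classes idle. Removing other plays cannot lower a play's expected reward. So the stand-alone optima of the classes sum to at least $U^*$, and $1/L$ is attainable. Theorem 3 gives the reverse inequality.

**Part (b).** Here $\rho_2(\gamma)=1-1/(4\gamma)\le\gamma$ for $\gamma\in[1/2,1]$. Maximizing over $\gamma$ shows that the stated expression equals $\psi_2(x)/(1-x)$. By Theorem 3 and the last paragraph of the previous proof, it suffices to earn $\rho_2(\gamma)\bar R(\boldsymbol a)-\gamma C(\boldsymbol a)-o(1)$ per round, for every $\boldsymbol a$.

Run Step 1 of Algorithm 2 and condition on $h$. Let $H$ contain all slots, and let $\bar\alpha$ be the smallest weight in class 1. Define
$$
w_{k,s}=\alpha_kh_s-c_{k,s},\qquad \theta_s(f)=\bar\alpha h_s\Big(1-\frac1{4\gamma f}\Big)^+,\qquad\theta_s(0)=0.
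$$
Class 1 knows all the edges of its own plays. Over fractional matchings $(f_{k,s})$ on these edges, with slot loads $f_s=\sum_kf_{k,s}$, it maximizes the concave function
$$
\sum_{k,s}f_{k,s}w_{k,s}-\sum_s\int_0^{f_s}\theta_s(f)\,df.
$$
It then samples a matching with these marginals, which is possible because the bipartite matching polytope is integral. It commits to the induced profile, and class 2 learns a best response.

The KKT conditions give numbers $u_k\ge0$ and $\pi_s\ge\theta_s(f_s)$, with $\pi_s=\theta_s(f_s)$ when $f_s<1$. They satisfy $u_k+\pi_s\ge w_{k,s}$ on the edges of class 1, and
$$
\sum_{k,s}f_{k,s}w_{k,s}=\sum_ku_k+\sum_sf_s\pi_s.
$$

Take $\mathcal N$ from Lemma 4(b) with $\varepsilon=0$. One response for class 2 is to use each of its edges in $\mathcal N$ that has positive weight and a free slot. Class 2 does not affect class 1, so its best response gives at least as much total utility. By Lemma 4(a), the expected utility is, up to estimation errors, at least
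$$
\sum_{k\text{ in class 1}}u_k+\sum_sf_s\pi_s+\sum_{(k,s)\in\mathcal N,\ k\text{ in class 2}}(1-f_s)w_{k,s}^+.
$$

Fix $(k,s)\in\mathcal N$ and drop the subscripts. Write $A=\alpha_kh_s$ and $\delta=\gamma-\rho_2(\gamma)\ge0$. We show that the terms belonging to this edge sum to at least $\gamma w-\delta A$, which equals $\rho_2(\gamma)A-\gamma c_{k,s}$.

*If $k$ is in class 1,* then $u\ge(w-\pi)^+\ge\gamma(w-\pi)$. So it suffices to show $(\gamma-f)\pi\le\delta A$. This is clear if $f\ge\gamma$ or $\pi=0$. Otherwise $\pi=\theta(f)>0$, and $\bar\alpha\le\alpha_k$ gives
$$
(\gamma-f)\pi\le A\Big(\gamma+\frac1{4\gamma}-f-\frac1{4f}\Big)\le A\Big(\gamma+\frac1{4\gamma}-1\Big)=\delta A.
$$

*If $k$ is in class 2,* the claim is clear when $w\le0$ or $1-f\ge\gamma$. Otherwise, $w\le A$ and $\alpha_k\le\bar\alpha$ give
$$
\gamma w-\delta A-(1-f)w\le(\gamma-1+f-\delta)A=\Big(f-\frac1{4\gamma}\Big)A\le f\pi.
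$$

Sum over $\mathcal N$. Since $\mathbb E\max_s|h_s-g_s|\to0$, the estimation errors contribute $o(1)$ per round. ∎

### Proof of Theorem 10

Fix an instance. Call an arm *congestible* if, with positive probability, its capacity is below the number of plays that can access it. Join two plays if they share a congestible arm. On every other arm all plays are always served. Hence $U$ is a sum of separate functions of the connected components.

Run Step 1 of Algorithm 2. Each play forms a record of its index, weight, costs and estimates, with finite values rounded to multiples of $1/T$.

For each $k$ in turn, use a service order in which $k$ is last. Relabel the plays by this order, and run the test and the transmission scheme with $k$ as the only listener. Its blocking probability is a positive constant on each of its congestible arms, and is $0$ on its other arms. For large $T$, Lemma 7 shows that $k$ hears all of its neighbors with probability at least $1-1/T$.

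Repeat this procedure, with each play forwarding every record that it knows. After a number of repetitions that depends only on $M$ and $K$, every play holds exactly the records of its component. For fixed $M$ and $K$, this takes $O(\sqrt T\ln T)$ rounds and fails with probability $O(1/T)$.

The records contain an estimate for every depth of each congestible arm of the component, and for the mean of each of its other arms. So they determine its utility function up to an error that tends to $0$ in mean. All plays of the component maximize the same estimated function with the same tie-breaking rule, and commit to the result. Therefore $V_T/T\to U^*$. ∎
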